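# Sharp limits on non-orthogonality factors and CPA dips in a strongly absorbing chaotic cavity with an optimally coupled channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the reflection dips of a chaotic cavity with uniform loss $\epsilon$ can be reshaped by adapting the coupling of its single channel to the cavity. We treat spectra with GOE ($\beta=1$) or GUE ($\beta=2$) local statistics and unit mean spacing, in the limit of many modes followed by $\epsilon\to\infty$. We prove bounds valid for every coupling, and construct couplings that attain them to leading order. In a band much wider than $\epsilon$, the largest number of perfectly absorbed frequencies per mode is asymptotically $\frac{\pi}{4}\sqrt{\beta/\ln\epsilon}$. For a perfectly absorbing resonance at least one spacing away from all others, the largest non-orthogonality factor obeys $\ln O_{nn}\simeq\frac{\pi^2}{2}\epsilon\sqrt{\beta\ln\epsilon}$. We also find the highest order of a dip, and the exponent of the least reflection over a band of width $L\gg\epsilon$ with $\ln L\ll\epsilon^2$. All four limits are set by the longest gaps of the spectrum.

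---

A lossy cavity acts as a coherent perfect absorber (CPA) when it takes in a monochromatic wave without any reflection [1]. For chaotic cavities the effect has been analysed by random matrix theory [2,3] and produced on demand by tuning [4]. When two zeros of the scattering matrix merge at an exceptional point, the reflection dip becomes quartic [5,6]. Chains of specially designed resonators give flatter dips still [7]. One may wonder how much of this is available from a chaotic cavity, whose spectrum is given and cannot be designed.

For one channel and uniform loss, Fyodorov and Osman [8] showed that the curvature of a deep dip is inversely proportional to the non-orthogonality factor $O_{nn}$ of the underlying resonance. They also found the distribution of that factor. Their coupling vector is independent of the cavity, so a perfect dip occurs only by chance.

Here we keep their model but allow any coupling vector, chosen with full knowledge of the cavity. We prove lower bounds on the curvature and on the reflection, and upper bounds on the order and the number of perfect dips. We then construct examples showing that the bounds are asymptotically sharp.

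The closest earlier limitation known to us is the Bode–Fano argument [9], which in this setting uses only the mean level density. It is sharp for an equidistant spectrum, but we shall see that for a chaotic one it overestimates the exponents by a diverging factor. Wiersig's bounds for passive systems [10] concern the strength of an exceptional point of given order, and take no account of a prescribed closed spectrum.

Let $\mathbf H_N$ be the Hermitian matrix describing the closed cavity, with levels $\lambda_j$. The resonances $z_n=E_n-i\Gamma_n$ are the eigenvalues of $\mathbf H_N-i\mathbf w\otimes\mathbf w^\dagger$, and

$$
S(z)=\prod_{n}\frac{z-z_n^*}{z-z_n}=\frac{1-iG(z)}{1+iG(z)},\qquad G(z)=\sum_j\frac{a_j}{z-\lambda_j}. \tag{1}
$$

Here $a_j$ is the squared modulus of the component of $\mathbf w$ along the $j$-th mode. Choosing $\mathbf w$ thus amounts to choosing arbitrary $a_j\ge0$, and $\mathbf w$ may be taken real if $\mathbf H_N$ is real.

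At loss $\epsilon$ the reflection coefficient is $R(\omega)=|S(\omega+i\epsilon)|^2$. It vanishes at $E_n$ when $\Gamma_n=\epsilon$. If that resonance is simple, then [8,11]

$$
O_{nn}=\prod_{k\ne n}\Big(1+\frac{4\epsilon\Gamma_k}{|z_k-z_n|^2}\Big),\qquad R''(E_n)=\frac{1}{2\epsilon^2O_{nn}}. \tag{2}
$$

We measure frequencies from a point in the bulk, in units of the mean spacing. Our only assumption is that, as $N\to\infty$, the levels converge in law to the unit-density $\mathrm{Sine}_\beta$ process $\Lambda$, with $0<\beta\le2$. This covers the GOE and the GUE [12]. Put

$$
\ell(X)=\frac4\pi\sqrt{\frac{\ln X}{\beta}} . \tag{3}
$$

This is the scale of the longest gap among $X$ consecutive levels, cf. [13,14]. We optimize four quantities over all $\mathbf w$:

- $O_*$ is the supremum of $O_{nn}$ for a simple resonance $z_n=-i\epsilon$ lying at distance at least $1$ from all other resonances. Some separation is needed, since $O_{nn}$ diverges at an exceptional point.
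- $m_*$ is the largest $m$ for which $R(\omega)=O(\omega^{2m})$ as $\omega\to0$.
- $n_*$ is the largest number of distinct zeros of $R$ in the band $|\omega|\le L/2$.
- $R_*$ is the infimum of $\max_{|\omega|\le L/2}R(\omega)$.

**Main result.** *Let $N\to\infty$ and then $\epsilon\to\infty$, with $L/\epsilon\to\infty$. For $R_*$ assume also $\ln L=o(\epsilon^2)$. Then*

$$
\ln O_*\simeq\frac{2\pi\epsilon\ln\epsilon}{\ell(\epsilon)},\qquad
m_*\simeq\frac{\pi\epsilon}{\ell(\epsilon)},\qquad
n_*\simeq\frac{L}{\ell(\epsilon)},\qquad
-\ln R_*\simeq\frac{4\pi\epsilon}{\ell(L)} . \tag{4}
$$

*Here $A\simeq B$ means that $\lim_{\epsilon\to\infty}\limsup_{N\to\infty}\mathbb P(|A/B-1|>\eta)=0$ for every $\eta>0$.*

Several comments help to place this result. First, by (2) the first relation is a lower bound on the curvature of a resolved perfect dip, sharp on the logarithmic scale. For comparison, Eq. (6) of [8] at perfect coupling and large $y=\pi\epsilon$ gives a density close to $4t^{-3}e^{-4y/t}$ for $t=O_{nn}-1$. A generic coupling therefore yields $O_{nn}$ of order $\epsilon$ only.

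Second, an infinite equidistant spectrum with $a_j=1/\pi$ has $S(z)=-e^{2\pi iz}$, and hence the Bode–Fano value $R=e^{-4\pi\epsilon}$. Chaos divides this exponent by $\ell(L)$. Likewise, although there is one adjustable parameter per mode, the number of perfect dips per mode tends to zero.

Finally, all four right-hand sides in (4) are larger by $\sqrt2$ when time-reversal symmetry is broken.

The obstruction behind (4) is simple. On the real axis $|S|=1$, and the phase of $S$ grows at the rate

$$
\tau_W(x)=\sum_{n:\,\Gamma_n>0}\frac{2\Gamma_n}{|x-z_n|^2},
$$

the Wigner time delay. By (1), $S$ can equal $-1$ only at a level. Hence for every $\mathbf w$

$$
\int_J\tau_W(x)\,dx\le2\pi\quad\text{whenever the interval $J$ contains no level.} \tag{5}
$$

A resonance of width about $\epsilon$ spreads its delay over a range of about $\epsilon$. A single long gap therefore restricts all such resonances in that range. The four resulting bounds are derived in the Supplementary Materials.

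The harder task is to show that nothing else obstructs. For a finite list $Z=(\zeta_1,\dots,\zeta_m)$ in the upper half-plane, with repetitions allowed, write

$$
Q_Z(x)=\prod_k(x-\zeta_k)(x-\zeta_k^*),\qquad \tau_Z(x)=\sum_k\frac{2\,\mathrm{Im}\,\zeta_k}{|x-\zeta_k|^2}.
$$

Making $S$ vanish on $Z$ is a positive quadrature problem with the levels as nodes, and its dual formulation is classical [15]. Existence results for scattered nodes such as [16] require every gap to be a sufficiently small fraction of the wavelength, which loses the constants in (4). The following deterministic statement keeps them.

**Criterion.** *Let $\Lambda\subset\mathbb R$ be locally finite and unbounded in both directions. Suppose that to each gap $I$ of $\Lambda$ one can assign $d_I,b_I>0$ such that*

$$
\int_{c-d_I}^{c+d_I}\tau_Z(x)\,dx+4\arctan\frac{d_I}{b_I}<2\pi\quad\text{for all }c\in I, \tag{6}
$$

$$
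\Phi(x):=\sum_I\frac{|I|^2}{4d_I^2}\,\frac{b_I^2+d_I^2}{b_I^2+\operatorname{dist}(x,I)^2}\le\theta<1\quad\text{for all }x\in\mathbb R. \tag{7}
$$

*Let $S_0$ be rational, with $|S_0|\le\sigma<1$ in the closed upper half-plane and $\big(\frac{1-\sigma}{1+\sigma}\big)^2>\theta$. Then there are finitely many points of $\Lambda$ and a $\rho>0$ with the following property. Every Hermitian matrix having an eigenvalue within $\rho$ of each of these points admits a coupling for which $S-S_0$ vanishes on $Z$, with multiplicities.*

Roughly, (5) demands that the delay be at most $2\pi/\max|I|$, while the criterion allows a delay up to $2\pi/(\sum|I|^2)^{1/2}$, with the sum taken over nearby gaps.

To prove the criterion, let $V$ be the real space of functions $f=p/Q_Z$ with $p$ a real polynomial of degree at most $2m-1$. Set

$$
G_0=-i\,\frac{1-S_0}{1+S_0},\qquad \mathcal L(f)=-2\,\mathrm{Re}\sum_{\mathrm{Im}\,\zeta>0}\operatorname{Res}_\zeta(fG_0).
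$$

For $G$ as in (1), the residues of $fG$ sum to zero. So $\sum_ja_jf(\lambda_j)$ is given by the same expression with $G$ in place of $G_0$. The principal parts of $f$ on $Z$ are arbitrary. It follows that $G-G_0$, and with it $S-S_0$, vanishes on $Z$ as soon as

$$
\sum_ja_jf(\lambda_j)=\mathcal L(f)\quad\text{for all }f\in V. \tag{8}
$$

We claim that $\mathcal L(f)>0$ for every nonzero $f=p/Q_Z\in V$ that is nonnegative on $\Lambda$. Such a $p$ is positive near $\pm\infty$, so its degree is at most $2m-2$. Closing the contour gives

$$
\mathcal L(f)=\frac1\pi\int f\varrho\,dx,\qquad \varrho=-\mathrm{Im}\,G_0\in[\varrho_-,\varrho_+],\qquad \varrho_\pm=\frac{1\pm\sigma}{1\mp\sigma}.
$$

The set $\{p<0\}$ has finitely many components $(c_\nu-r_\nu,c_\nu+r_\nu)$, each inside a gap. Hence $p=q\prod_\nu[(x-c_\nu)^2-r_\nu^2]$ with a polynomial $q\ge0$. We collapse each pair of roots to its midpoint by defining

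$$
h=\frac{q}{Q_Z}\prod_\nu(x-c_\nu)^2\ \ge0,\qquad t_\nu=\frac{r_\nu^2}{(x-c_\nu)^2}.
$$

Then

$$
f=h\prod_\nu(1-t_\nu)\ \ge\ h\Big(1-\sum_\nu t_\nu\Big). \tag{9}
$$

If all $t_\nu\le1$, this is the Weierstrass product inequality. Otherwise exactly one $t_\nu$ exceeds $1$, because the components are disjoint, and the product is at least $1-t_\nu$.

For $c_\nu\in I$, condition (6) implies the single-gap inequality

$$
\int\frac{h\,dx}{(x-c_\nu)^2}\le\frac1{d_I^2}\int h\,\frac{b_I^2+d_I^2}{b_I^2+(x-c_\nu)^2}\,dx , \tag{10}
$$

proved in the Supplementary Materials. The components inside $I$ satisfy $\sum r_\nu^2\le|I|^2/4$. Therefore $\sum_\nu\int ht_\nu\le\int h\Phi\le\theta\int h$. By (9),

$$
\pi\mathcal L(f)\ge(\varrho_--\theta\varrho_+)\int h\,dx>0,
$$

which proves the claim.

Every $f$ in the compact set $\{\|f\|=1,\ \mathcal L(f)\le0\}$ is thus negative at some point of $\Lambda$. By compactness finitely many points suffice, and they still suffice after displacements smaller than some $\rho>0$. Farkas' lemma now provides $a_j\ge0$ solving (8) on the displaced points. This proves the criterion.

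Randomness enters through two statements about $\mathrm{Sine}_\beta$, both proved in the Supplementary Materials. Fix $0<\eta<1/2$ and let $X$ be large, depending only on $\eta$ and $\beta$.

**(A)** *Put $s=(1-\eta)\ell(X)$. A given interval of length $\eta X$ contains a closed level-free interval of length $s$, except with probability $O(e^{-s})$.*

**(B)** *Put $s=(1+\eta)\ell(X)$ and let $\epsilon\ge1$. There is a set $F\subset\mathbb R$, determined by $\Lambda$, such that for every interval $J$*

$$
\mathbb P(F\cap J\neq\emptyset)\le(|J|+3\epsilon)X^{-1-\eta}. \tag{11}
$$

*Moreover, the criterion applies with $\sigma=\eta/8$ to every $Z$ on the line $\mathrm{Im}\,z=\epsilon$ whose real parts avoid $F$ and for which*

$$
\sup_x\tau_Z(x)\le\frac{2\pi}{(1+2\eta)s}. \tag{12}
$$

The same scale appears in both statements because several gaps together cost at least as much, to leading exponential order, as one gap of length $(\sum|I|^2)^{1/2}$. This is the very combination that occurs in the criterion.

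By Skorokhod's representation theorem we may assume that the levels of $\mathbf H_N$ converge to those of $\Lambda$ almost surely. At fixed $\epsilon$ and $L$, each argument below uses finitely many levels and survives small displacements of them. It therefore applies to $\mathbf H_N$ for all large $N$.

We can now give the examples. Take $s$ as in (B) and write $s_1=(1+3\eta)s$.

For $m_*$ and $O_*$, take $X=\epsilon$ and $m=\lfloor\pi\epsilon/s_1\rfloor$. Any $m$ points at height $\epsilon$ have $\tau_Z\le2m/\epsilon$ and so satisfy (12). By (11), $F$ misses $[0,2]$ with probability tending to one. Choosing $S_0=0$ and all $m$ points equal to $i\epsilon$ shows that $m_*\ge m$.

Next choose distinct $\omega_1,\dots,\omega_{m-2}\in[1,2]$. Let $Z$ consist of the points $\omega_k+i\epsilon$ together with $i\epsilon$ taken twice, and let

$$
S_0=\sigma B,\qquad B(z)=\frac{z-i\epsilon}{z+i\epsilon}\prod_{k=1}^{m-2}\frac{z-\omega_k-i\epsilon}{z-\omega_k+i\epsilon}.
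$$

The criterion gives $S=BS_1$, where $S_1$ collects the remaining factors in (1) and $S_1(i\epsilon)=\sigma$. Each factor of $S_1$ then has modulus at least $\sigma$ at $i\epsilon$, so its zero lies at distance at least $\sigma\epsilon\ge1$ from $i\epsilon$. The resonance $-i\epsilon$ is thus admissible for $O_*$, and (2) gives $O_*\ge\epsilon^{2(m-2)}$.

For $n_*$, keep $X=\epsilon$ and take $S_0=0$. Place the zeros at height $\epsilon$ above those points of $s_1\mathbb Z$ that lie in the band and outside $F$. Then $\tau_Z\le2\pi/s_1+2/\epsilon$, so (12) holds because $s=o(\epsilon)$. By (11) the expected fraction of lattice points lost to $F$ tends to zero. Hence $n_*\ge(1-o(1))L/s_1$ with probability tending to one.

For $R_*$, take $X=L$. Now $F$ misses all of $[-L,L]$ with probability tending to one, and again $s=o(\epsilon)$. Use every point $\omega_k$ of $s_1\mathbb Z\cap[-L,L]$. The other factors in (1) have modulus at most $1$, so for $|\omega|\le L/2$

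$$
-\ln R(\omega)\ge\sum_k\ln\Big(1+\frac{4\epsilon^2}{(\omega-\omega_k)^2}\Big)\ge\frac2{s_1}\int_{s_1}^{L/2}\ln\Big(1+\frac{4\epsilon^2}{x^2}\Big)dx=(1-o(1))\frac{4\pi\epsilon}{s_1}.
$$

Since $\eta$ is arbitrary, the four examples reach the values in (4).

To summarize, we have determined to leading order how flat and how numerous the CPA dips of a strongly absorbing chaotic cavity can be made by the choice of coupling, how non-orthogonal their resonances can be, and how small the reflection can be kept over a band. In each case the longest nearby gap takes the place of the mean spacing. The couplings are found from the linear program (8). Condition (5) and the criterion hold at any loss, but we have shown that they meet only as $\epsilon\to\infty$. The optimal values for $\epsilon$ comparable to the spacing remain open.

## SUPPLEMENTARY MATERIALS

Throughout, $\kappa=\beta\pi^2/16$, so that $\kappa\,\ell(X)^2=\ln X$. Constants $C$ may depend on $\beta$ and $\eta$.

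### The single-gap inequality, Eq. (10)

We first recall the rational Gauss quadrature, a finite case of Clark's construction [17]. Let $Y$ be a list of $n$ points in the upper half-plane and put $B_Y=\prod_{\zeta\in Y}(z-\zeta)/(z-\zeta^*)$. If $|\alpha|=1$ and $\alpha\ne1$, the equation $B_Y=\alpha$ has $n$ real roots $x_j$. For $g=p/Q_Y$ with $\deg p\le2n-2$,

$$
\int g\,dx=2\pi\sum_j\frac{g(x_j)}{\tau_Y(x_j)}. \tag{13}
$$

Indeed, $(\alpha+B_Y)/(\alpha-B_Y)$ equals $1$ on $Y$ and $-1$ on $Y^*$, with multiplicities, and has residue $2i/\tau_Y(x_j)$ at $x_j$. Its product with $g$ is $O(z^{-2})$ at infinity. The residues of that product therefore sum to zero, which is (13).

Write $c=c_\nu$, $d=d_I$, $b=b_I$, and let $Y$ be $Z$ with the point $c+ib$ added. Condition (6) says that $\int_{c-d}^{c+d}\tau_Y<2\pi$. Hence $B_Y$ omits an open arc of values on $[c-d,c+d]$, and we choose $\alpha\neq1$ in that arc. Since $h$ has a double zero at $c$, formula (13) applies to

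$$
g=\frac{h}{(x-c)^2}\,\frac{(x-c)^2-d^2}{(x-c)^2+b^2}
=\frac h{b^2}\left[\frac{b^2+d^2}{b^2+(x-c)^2}-\frac{d^2}{(x-c)^2}\right].
$$

This function is nonnegative at every $x_j$. Thus $\int g\ge0$, which is (10).

### Joint probability of several gaps

For real, continuous, compactly supported $g$ we use the bound

$$
\mathbb E\exp\Big(\sum_{\lambda\in\Lambda}g(\lambda)-\int g\Big)\le\exp\frac{\mathcal D(g)}{4\pi^2\beta},\qquad
\mathcal D(g)=\iint\frac{(g(x)-g(x'))^2}{(x-x')^2}\,dx\,dx'. \tag{14}
$$

Bounds of this form are known [19]. We recall the derivation, which is the only place where $\beta\le2$ is needed.

Equip symmetric functions with the scalar product in which the power sums $p_k$ are independent centred complex Gaussians of variance $\alpha k$, where now $\alpha=2/\beta$. The Jack polynomials $J_\mu$ are orthogonal for it. By Lemma 4.2 of [18], they are also orthogonal in the circular $\beta$-ensemble of $n$ points. There $J_\mu$ vanishes if $\mu$ has more than $n$ parts, and otherwise its squared norm is multiplied by

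$$
\prod_{(i,j)\in\mu}\frac{n+(j-1)\alpha-(i-1)}{n+j\alpha-i}.
$$

This factor is at most $1$ for $\alpha\ge1$. Expanding in Jack polynomials, we find for a real trigonometric polynomial $g$ that

$$
\mathbb E\,e^{\sum_j g(\theta_j)-n\hat g_0}=\mathbb E\,\Big|e^{\sum_{k\ge1}\hat g_kp_k}\Big|^2\le e^{\alpha\sum_{k\ge1}k|\hat g_k|^2}.
$$

Fejér means extend this to continuous $g$. The last exponent equals

$$
\frac1{4\pi^2\beta}\iint\frac{(g(\theta)-g(\theta'))^2}{|e^{i\theta}-e^{i\theta'}|^2}\,d\theta\,d\theta'.
$$

The rescaled circular ensemble converges to $\Lambda$ [12], so Fatou's lemma gives (14).

Let $J_i=(c_i-r_i,c_i+r_i)$ be finitely many disjoint intervals, and let $g_i=\sqrt{(r_i^2-(x-c_i)^2)_+}$. Then $\int g_i=\pi r_i^2/2$ and $\mathcal D(g_i)=\pi^2r_i^2$. The $g_i$ are nonnegative and live on disjoint intervals, so the cross terms in $\mathcal D(\sum g_i)$ are nonpositive. Taking $g=-\pi\beta\sum g_i$ in (14) yields

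$$
\mathbb P(\text{no }J_i\text{ contains a level})\le\exp\Big(-\kappa\sum_i|J_i|^2\Big). \tag{15}
$$

We also need control of the signed number $\mathcal N(x)$ of levels between $0$ and $x$. For an integer $n$, enclose the indicator of the interval between $0$ and $n$ between two trapezoids with ramps of unit slope. These have $\mathcal D\le C\ln(2+|n|)$. Chernoff's bound and (14) then give

$$
\mathbb P(|\mathcal N(n)-n|>t+2)\le2\exp\Big(-\frac{t^2}{C\ln(2+|n|)}\Big).
$$

In particular $\mathcal N(1)$ has a finite second moment. Summing over $n$ and using the monotonicity of $\mathcal N$, we see that for large $s$

$$
|\mathcal N(x)-x|\le(s+|x|)^{3/4}\quad\text{for all }x\in\mathbb R, \tag{16}
$$

except with probability $O(e^{-s})$.

### Occurrence of long gaps: derivation of (A)

The probability of one long gap is known [14]. We need to show that a long gap actually occurs in a given window, and do so by opening one with an explicit change of variables.

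We use Theorem 1.1 of [20]. Given the levels outside a bounded interval, the number of levels inside is determined, and their density is proportional to

$$
\prod_{i<j}|x_i-x_j|^\beta\ \prod_i\ \lim_{P\to\infty}\prod_{\lambda\text{ outside},\ |\lambda|\le P}|1-x_i/\lambda|^\beta. \tag{17}
$$

Let $v_\infty(\xi)=-1$ for $|\xi|\le1$ and $v_\infty(\xi)=|\xi|/\sqrt{\xi^2-1}-1$ otherwise. This is Dyson's density profile around a gap. It has integral zero and logarithmic potential

$$
\int\ln|\xi-\xi'|\,v_\infty(\xi')\,d\xi'=\pi\sqrt{(1-\xi^2)_+}.
$$

Its energy, defined by $\mathcal E(v)=-\iint\ln|\xi-\xi'|\,v(\xi)v(\xi')\,d\xi\,d\xi'$, is therefore $\pi^2/2$.

Cut the positive part of $v_\infty$ off at height $k$ and at $|\xi|=k$, and rescale it to restore zero integral. By dominated convergence we can fix $k$ so that the resulting function $v$ has $\mathcal E(v)\le(1+\eta/2)\pi^2/2$.

For $\xi\ne0$ define $\psi$ by $\int_0^{\psi(\xi)}(1+v)=\xi$. This map is odd and increasing, omits $[-1,1]$, and is the identity for $|\xi|\ge k$. Since $v$ is bounded, $\ln\psi'$ is bounded, and

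$$
U(\xi,\xi')=\ln\frac{\psi(\xi)-\psi(\xi')}{\xi-\xi'}
$$

is bounded below.

Put $r=s/2$ and move each level $x$ to $r\psi(x/r)$. This injective operation empties $[-r,r]$ and changes nothing outside $[-kr,kr]$. By (17), it multiplies the conditional probability element by

$$
\exp\Big(\sum_i\ln\psi'(x_i/r)+\frac\beta2\sum_{i\ne j}U(x_i/r,x_j/r)\Big), \tag{18}
$$

where the sums run over all levels, with a symmetric cutoff. We estimate (18) as $r\to\infty$, uniformly over configurations obeying (16). The first sum is $O(r)$. For the second, fix $M>2k$.

Consider first the pairs inside $[-Mr,Mr]$. By (16), the measure $r^{-1}\sum\delta_{x_i/r}$ tends to Lebesgue measure on $[-M,M]$. The function $U$ is bounded below and almost everywhere continuous. After division by $r^2$, these pairs therefore contribute in the lower limit at least

$$
\iint_{[-M,M]^2}U=\iint_{[-M,M]^2}\ln|\xi-\xi'|\,\big[(1+v(\xi))(1+v(\xi'))-1\big]=-\mathcal E(v)+O(1/M).
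$$

The last step uses $\int v=0$.

Every other pair with $U\neq0$ has one point with $|\xi|\le k$ and one with $|\xi'|>M$. There $U=(\xi-\psi(\xi))/\xi'+O(\xi'^{-2})$. Summation by parts using (16) gives

$$
\sum_{|x_j|>Mr}\frac1{x_j}=o(1),\qquad r\sum_{|x_j|>Mr}\frac1{x_j^2}=O(1/M).
$$

These pairs thus contribute $r^2(o(1)+O(1/M))$. Since $M$ is arbitrary, (18) is at least $e^{-(1+\eta)\kappa s^2}$ for large $s$.

An interval of length $\eta X$ contains $n\ge X/(Cs)$ disjoint windows of length $2kr$. Let $\Omega$ be the event that the central closed interval of length $s$ is occupied in every window. For each window, apply the operation there to those configurations in $\Omega$ that obey (16) about its centre.

The $n$ images are disjoint, since in each of them exactly one central interval is empty. By stationarity,

$$
n\,e^{-(1+\eta)\kappa s^2}\big(\mathbb P(\Omega)-Ce^{-s}\big)\le1 .
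$$

For $s=(1-\eta)\ell(X)$ we have $e^{(1+\eta)\kappa s^2}\le X^{1-\eta}$. Hence $\mathbb P(\Omega)\le Ce^{-s}+CsX^{-\eta}=O(e^{-s})$, which proves (A).

### Verifying the criterion for a chaotic spectrum: derivation of (B)

Let $W=\lceil s^{3/2}\rceil$. For $j\in\mathbb Z$, let $T_j$ be the sum of $|I|^2$ over the gaps meeting $[j-W,j+W]$. Call a gap *exceptional* if it is counted in some $T_j>s^2$, and *regular* otherwise. Define

$$
F=\bigcup_{j:\ T_j>s^2}\big[\,j-\epsilon T_j^2,\ j+\epsilon T_j^2\,\big].
$$

*The size of $F$.* Suppose $T_0>t\ge s^2$, and put $M=\lceil W+\sqrt t\,\rceil$. Intersect the gaps counted in $T_0$ with $[-M,M]$. Their squared lengths still sum to at least $t$, because any gap that is cut retains length at least $\sqrt t$.

Now shrink each to an open interval with integer ends, discarding those that vanish. This lowers the sum of squares by at most $8M$. There are at most $3^{2M}$ families of such intervals, since each unit cell is uncovered, begins an interval, or continues one. Hence (15) gives

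$$
\mathbb P(T_0>t)\le9^Me^{-\kappa(t-8M)}\le e^{-\kappa t+Ct^{3/4}}.
$$

By stationarity,

$$
\mathbb P(F\cap J\ne\emptyset)\le(|J|+3\epsilon)\,\mathbb E\big[T_0^2;\,T_0>s^2\big]\le(|J|+3\epsilon)\,e^{-(\kappa-o(1))s^2}.
$$

Since $\kappa s^2=(1+\eta)^2\ln X$, this proves (11).

*Regular gaps.* Take $d_I=(1+\eta)s/2$ and $b_I=s^{5/4}$. By (12), the left side of (6) is at most $2\pi\frac{1+\eta}{1+2\eta}+O(s^{-1/4})<2\pi$.

Given $x$, let $j$ be a nearest integer, and cover the line by windows of half-length $W$ centred at $j+2Wk$, $k\in\mathbb Z$. The regular gaps meeting any one window have $\sum|I|^2\le s^2$. Assign each gap to a window of least $|k|$ that it meets. If $k\ne0$, its distance from $x$ is at least $|k|W/2$. The regular gaps therefore contribute to $\Phi(x)$ at most

$$
\frac{1+O(s^{-1/2})}{(1+\eta)^2}\Big(1+\sum_{k\ne0}\frac{4s^{5/2}}{k^2W^2}\Big)=\frac{1+O(s^{-1/2})}{(1+\eta)^2}.
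$$

*Exceptional gaps.* Take $d_I=b_I=s(1+|I|)^2$, and write $A_I=b_I^2+\operatorname{dist}(x,I)^2$. Then $|I|\le s^{-1/2}A_I^{1/4}$, and $1+|x-c|\le\sqrt{2A_I}$ for $c\in I$. The term of $I$ in (7) is therefore

$$
\frac{|I|^2}{2A_I}\le s^{-1/2}\int_I\frac{dc}{(1+|x-c|)^{3/2}} .
$$

These terms sum to at most $4s^{-1/2}$. Thus (7) holds for large $s$ with $\theta=1/(1+\eta)$, and $\sigma=\eta/8$ satisfies $\big(\frac{1-\sigma}{1+\sigma}\big)^2>\theta$.

It remains to check (6) for an exceptional gap $I$, counted in some $T=T_j>s^2$. We have $d_I\le4T^{3/2}$. For $c\in I$, every $x\in[c-d_I,c+d_I]$ lies within $6T^{3/2}$ of $j$. Since the real parts of $Z$ avoid $F$, they are all at distance at least $\epsilon T^2/2$ from $x$.

By (12), $\tau_Z\le1$, so any interval of length $\epsilon$ contains at most $\epsilon$ of these real parts. Hence

$$
\tau_Z(x)\le4\sum_{k\ge0}\frac1{(T^2/2+k)^2}\le\frac{16}{T^2}.
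$$

The left side of (6) is then at most $128\,T^{-1/2}+\pi<2\pi$. This completes the proof of (B).

### Bounds valid for every coupling

In this section $s=(1-\eta)\ell(X)$, as in (A). All exceptional events depend on the levels alone, so the bounds hold simultaneously for all $\mathbf w$.

*Order of a dip.* Take $X=\epsilon$. By (A) and (5), with probability tending to one every coupling has a point $|x_0|\le\eta\epsilon$ with $\tau_W(x_0)\le2\pi/s$. A resonance within $\eta\epsilon$ of $-i\epsilon$ contributes at least $2(1-\eta)/((1+2\eta)^2\epsilon)$ to $\tau_W(x_0)$. The number of such resonances, and in particular $m_*$, is therefore at most

$$
m_0=\frac{(1+2\eta)^2}{1-\eta}\,\frac{\pi\epsilon}{s}.
$$

*Non-orthogonality factor.* Let $z_n=-i\epsilon$ be admissible for $O_*$. Each of the at most $m_0$ resonances just counted contributes at most $\ln(1+6\epsilon^2)$ to $\ln O_{nn}$ in (2). Every other resonance has $|x_0-z_k|\le3|z_k-z_n|/\eta$. Its contribution is thus at most $18\epsilon/\eta^2$ times its term in $\tau_W(x_0)$. Hence

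$$
\ln O_*\le m_0\ln(1+6\epsilon^2)+\frac{36\pi\epsilon}{\eta^2s}=(1+o(1))\,2m_0\ln\epsilon .
$$

*Number of dips.* Keep $X=\epsilon$. Suppose $R$ has $n$ distinct zeros in the band, and let $\tau$ be the sum of the corresponding $n$ terms of $\tau_W$. All have width $\epsilon$, so $|\tau'|\le\tau/\epsilon$.

Call an integer $j$ good if $[j,j+\eta\epsilon]$ contains a closed level-free interval of length $s$. Let $N_j$ be the number of levels in $[j,j+1]$. By (5),

$$
\frac1{2\pi}\int_j^{j+1}\tau\,dx\le\frac{e^\eta}{s}+(1+N_j)\,\mathbf 1_{j\text{ is not good}} .
$$

By (A) and the Cauchy–Schwarz inequality, the last term has mean $O(e^{-s/2})=o(1/s)$. Sum over $|j|\le L/2+\sqrt{L\epsilon}$. The left sides add up to $(1-o(1))n$, since $L/\epsilon\to\infty$. Markov's inequality gives $n_*\le(e^\eta+o(1))L/s$ with probability tending to one.

*Reflection over a band.* Take $X=L$. By (A) and (5), with probability tending to one every coupling has a point $|x_0|\le L/4$ with $\tau_W(x_0)\le2\pi/s$. Suppose $R\le e^{-2A}$ throughout the band, with $A\ge0$.

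The function $u=-\ln|S|$ is nonnegative and superharmonic in the upper half-plane. It vanishes on the real axis, where its normal derivative is $\tau_W$. On the boundary of the rectangle $|x|\le L/2$, $0\le y\le\epsilon$, we have

$$
u(x+iy)\ge A\left[\frac y\epsilon-\sin\frac{\pi y}{2\epsilon}\ \frac{\cosh(\pi x/2\epsilon)}{\cosh(\pi L/4\epsilon)}\right].
$$

Indeed, the bracket vanishes on the bottom, is nonpositive on the sides, and is at most $1$ on the top. It is harmonic, so the inequality also holds inside. Differentiating in $y$ at $x_0$ gives

$$
\frac{2\pi}{s}\ge\tau_W(x_0)\ge\frac A\epsilon\Big(1-\pi e^{-\pi L/8\epsilon}\Big).
$$

Hence $-\ln R_*\le(1+o(1))\,4\pi\epsilon/s$.

Letting $\eta\to0$ in these four bounds and in the examples of the main text proves (4).
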